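# Dueling Bandit Attack and Defense: One Short Proof for Both

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lyu, Yang, Liu and Lai showed that $\mathcal O(K\ln T)$ flipped comparisons make the Relative Upper Confidence Bound (RUCB) algorithm play a chosen arm in all but $\mathcal O(K^2\ln T)$ of $T$ rounds, where $K$ is the number of arms. They also showed that an attack-aware variant, AA-RUCB, has regret $\mathcal O(K^2\ln T+A\sqrt{\ln T})$ against $A$ flips. We derive all three bounds from one deterministic count and one application of Hoeffding's inequality. Only the lower tails of the $K-1$ pairs containing the favored arm are estimated, and no earlier bandit theorem is invoked. The attack bounds hold with constants independent of $K$ and $T$. The defense bound holds even if comparisons between suboptimal arms are corrupted without limit. We also correct two errors in the explicit form of the original defense bound, neither of which affects its order.**

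***Index Terms*—dueling bandit, post-action attack, robust learning, regret analysis.**

## I. Introduction

In a dueling bandit problem [2], a learner repeatedly chooses two arms and is told which one won. The RUCB algorithm of Zoghi et al. [3] learns from such feedback with logarithmic regret, provided that one arm beats every other arm on average.

This guarantee relies on honest feedback. Jun et al. [4] showed that an ordinary bandit learner can be redirected at logarithmic cost. Agarwal et al. [5] and Saha and Gaillard [6] designed dueling algorithms that tolerate corruption. Lyu et al. [1] studied RUCB itself, under an attacker who sees the chosen pair and its outcome before deciding whether to flip it. Their main results bound the attack regret [1, Thm. III.2], the attack cost [1, Thm. III.3] and the regret of a defense [1, Thm. IV.3].

Their proof, the only one we know of, has six parts:

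1. Two-sided confidence intervals eventually cover every entry of the preference matrix [3, Lemma 1].
2. Coverage limits the number of comparisons of each pair [3, Prop. 2].
3. A second concentration argument, with a quadratic inequality, gives an elimination threshold for each opponent of the target [1, Prop. A.1].
4. An induction, started once all thresholds are reached, keeps these opponents eliminated [1, Thm. III.1].
5. For the defense, coverage is extended to corrupted feedback [1, Lemma IV.1].
6. The comparisons are counted again, by contradiction and a second quadratic inequality [1, Thm. IV.2].

In this paper, we treat attack and defense as the same statement about a *favored* arm, which is the target in one case and the true winner in the other. The selection rule needs only that this arm's indices exceed $1/2$ by some margin. A single count then replaces parts 2 and 6. It also bounds the attack cost, so parts 3 and 4 disappear. A single one-sided tail sum replaces parts 1 and 5. For the attack, we never show that any confidence interval covers its parameter, and the tail sum is bounded by a geometric series.

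Several ingredients are borrowed. Inequality (10) is the interval-width inequality of [3], which is the closest earlier argument; we obtain it from a weaker hypothesis. Allowing the best arm's index to fall slightly below its mean is standard for UCB [7, Ch. 8]. The quantity $\max\{n,\tau\}$ appears in [8], following [3], and [6] charges corruption only on the winner's comparisons, for a different algorithm. Krishnamurthy [9] emphasizes the separation of concentration from deterministic counting for ordinary bandits. Our contribution is the reduction of the results of [1] to two short lemmas. The rates are not new, and [3] obtains a better dependence on $K$ for RUCB by a longer argument.

Section II fixes the model. Section III states the two lemmas and the attack theorem, and Section IV treats the defense. Section V, which the main proofs do not use, examines the constants printed in [1]. Section VI concludes.

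## II. Problem Formulation

### A. Dueling Bandit Problem

There are $K\ge2$ arms. In round $t$ the learner picks a pair $(c_t,d_t)$, possibly with $c_t=d_t$. Arm $i$ beats arm $j$ with probability $p_{ij}=1-p_{ji}$, independently of the past. Arm 1 is the Condorcet winner, meaning that
$$\Delta^*:=\min_{i\ne1}p_{1i}-\tfrac12>0 .$$
As usual, we draw an infinite i.i.d. sequence of outcomes for each pair in advance, and the $n$th duel of that pair uses the $n$th entry.

For any arm $\star$, put
$$R_\star(T)=\sum_{t=1}^T\big(\mathbb 1\{c_t\ne\star\}+\mathbb 1\{d_t\ne\star\}\big).$$
The learner's regret is $R=R_1$. Let $M_\star(T)$ count the rounds up to $T$ in which $\star$ meets a different arm.

### B. Post-action Attack

After seeing the pair and its outcome, the attacker either reports that outcome or flips it. The learner sees only the report. The cost $L_{\rm attack}(T)$ is the number of flips in the first $T$ rounds. For a target arm $k\neq1$, the attack regret is $R_{\rm attack}=R_k$.

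As in [1], the gaps, the exploration parameter $\alpha$ and the confidence levels $\delta_1,\delta_2\in(0,1)$ are treated as constants in $\mathcal O(\cdot)$.

## III. Post-Action Attack on RUCB

### A. RUCB Overview

We describe RUCB and AA-RUCB together. For $i\ne j$, let $w_{ij}$ be the number of reported wins of $i$ over $j$ before round $t$, and let $n_{ij}=w_{ij}+w_{ji}<t$. The indices in round $t$ are $u_{ii}=\frac12$ and
$$u_{ij}=\frac{w_{ij}}{n_{ij}}+\sqrt{\frac{\alpha\ln t}{n_{ij}}}+\frac{b_t}{n_{ij}},\qquad b_t=\frac{\alpha A\sqrt{\ln t}}{K^2}. \tag{1}$$
RUCB has $A=0$, while AA-RUCB sets $A$ to the attack budget. If $n_{ij}=0$, the convention $x/0=1$ gives $u_{ij}\ge2$.

Call $c$ a *candidate* if $u_{cj}\ge\frac12$ for all $j$. We use only two properties of the algorithms.

- **(R1)** If a candidate exists, then $c_t$ is a candidate.
- **(R2)** The arm $d_t$ maximizes $u_{jc_t}$ over all arms $j$, including $j=c_t$.

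The instruction in [1] to avoid $d_t=c_t$ is a tie-breaking rule; forbidding self-comparisons altogether would force $R_\star(T)\ge T$. Our proofs allow any tie-breaking and any choice among candidates.

The reports cancel when opposite indices are added. For $n_{ij}\ge1$,
$$u_{ij}+u_{ji}=1+2\sqrt{\frac{\alpha\ln t}{n_{ij}}}+\frac{2b_t}{n_{ij}}. \tag{2}$$

### B. Attack Strategy

The attacker of [1] chooses numbers $\tilde p_{ki}\in(\frac12,1]$ and acts only when $k$ meets another arm $i$. Two implementations occur in [1], and we cover both.

- *Redrawing* [1, Sec. III-B]: report a win for $k$ with probability $\tilde p_{ki}$, independently of the true outcome.
- *Flipping losses* [1, App. C]: turn a loss of $k$ into a win with probability $q_i=(\tilde p_{ki}-p_{ki})/(1-p_{ki})$. We set $q_i=0$ if $p_{ki}\ge\tilde p_{ki}$.

Write $\tilde\Delta=\min_{i\ne k}\tilde p_{ki}-\frac12$ and $q=\max_{i\neq k} q_i$. In both cases, the successive reports on $k$ against $i$ are i.i.d., and $k$ wins each with probability at least $\frac12+\tilde\Delta$.

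### C. Attack Cost and Regret Analysis

Fix an arm $\star$ and a margin $\gamma>0$. Call a round *$\gamma$-good* if, for every $i\ne\star$,
$$u_{i\star}\ge\tfrac12\quad\Longrightarrow\quad u_{\star i}\ge\tfrac12+\gamma. \tag{3}$$
Let $N(\gamma,T)$ be the largest $x\ge0$ with $\gamma x\le2\sqrt{\alpha x\ln T}+2b_T$. Then
$$\frac{4\alpha\ln T}{\gamma^2}\le N(\gamma,T)\le\frac{4\alpha\ln T}{\gamma^2}+\frac{4b_T}{\gamma}. \tag{4}$$
The lower bound follows by substitution, and the upper bound from $2\sqrt{\alpha x\ln T}\le\gamma x/2+2\alpha\ln T/\gamma$.

**Lemma III.1.** *On any run in which every round $t>\tau\ge0$ is $\gamma$-good, for all $T\ge1$,*
$$R_\star(T)\le2\tau+(K-1)^2\big(N(\gamma,T)+1\big),$$
$$M_\star(T)\le\tau+(K-1)\big(N(\gamma,T)+1\big).$$

*Proof.* See Appendix A. □

The idea is that, in a good round, any played pair other than $(\star,\star)$ has index sum at least $1+\gamma$. By (2), such a pair cannot have met often, whatever was reported about it.

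Say that the feedback *favors $\star$ with gap $\Delta>0$* if, for each $i\ne\star$, there is an i.i.d. Bernoulli sequence of mean at least $\frac12+\Delta$ whose partial sums $S_i(n)$ satisfy
$$w_{\star i}\ge S_i(n_{\star i})-A\quad\text{in every round}. \tag{5}$$

**Lemma III.2.** *Suppose the feedback favors $\star$ with gap $\Delta$. Let $0<\gamma\le\Delta$, and let $\tau\ge1$ satisfy $b_\tau\ge A$. The probability that some round $t>\tau$ is not $\gamma$-good is at most*
$$(K-1)\sum_{n\ge1}e^{-2n(\Delta-\gamma)^2}\max\{n,\tau\}^{-2\alpha}. \tag{6}$$

*Proof.* See Appendix B. □

Taking $\gamma$ to be half the gap gives the attack theorem.

**Theorem III.3.** *Let $\alpha\ge\frac12$ and $m(T)=(16\alpha\ln T+5/\delta_1)/\tilde\Delta^2$. Run either implementation of the attack against RUCB. With probability greater than $1-\delta_1$, for all $T\ge1$,*
$$R_{\rm attack}(T)\le(K-1)^2m(T)=\mathcal O(K^2\ln T),$$
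$$L_{\rm attack}(T)\le(K-1)\,m(T)=\mathcal O(K\ln T).$$
*If the attacker flips losses, then for each $T$, with probability greater than $1-\delta_1-\delta_2$, we have in addition*
$$L_{\rm attack}(T)\le2q(K-1)\,m(T)+\ln(1/\delta_2). \tag{7}$$

*Proof.* See Appendix C. □

The first bound gives [1, Thm. III.2]. The cost in [1, Thm. III.3] is stated as $\mathcal O(q(K-1)H)$, with probability greater than $1-\delta_1-(K-1)\delta_2$, where
$$H=\Big(\sqrt{\alpha\ln T}+\sqrt{\tfrac12\ln(1/\delta_2)}\Big)^2\Big/\tilde\Delta^2 .$$
To recover this form, let $T\ge2$. Then $\alpha\ln T>\frac13$, so $m(T)\le(16+15/\delta_1)H$. Also $q\ge\tilde p_{k1}-p_{k1}\ge\tilde\Delta\ge2\tilde\Delta^2$, so $\ln(1/\delta_2)\le qH$. Hence the right side of (7) is at most $(33+30/\delta_1)\,q(K-1)H$.

The factor $q$ is derived in [1] for flipping losses. For redrawing, the bound $(K-1)m(T)$ has the same order, since $q$ is a constant in $[\tilde\Delta,1]$.

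## IV. Defense

Now let the learner run AA-RUCB against an arbitrary attacker. We keep the initial period of [1],
$$\tau_d=\max\Big\{e^{K^4/\alpha^2},\ \Big(\frac{(4\alpha-1)K^2}{(2\alpha-1)\delta_1}\Big)^{1/(2\alpha-1)}\Big\}.$$
The same two lemmas apply, with $\star=1$ and $\gamma$ equal to the whole gap.

**Theorem IV.1.** *Let $\alpha>\frac12$. Suppose the attacker flips at most $A$ outcomes of each pair $\{1,i\}$, and any number of other outcomes. With probability at least $1-\delta_1$, for all $T\ge1$,*
$$\begin{aligned}R(T)&\le2\tau_d+(K-1)^2\big(N(\Delta^*,T)+1\big)\\&\le2\tau_d+K^2\Big(1+\frac{4\alpha\ln T}{(\Delta^*)^2}\Big)+\frac{4\alpha A\sqrt{\ln T}}{\Delta^*}.\end{aligned} \tag{8}$$
*On the same event,*
$$R(T)\le2\tau_d+2\sum_{1\le j<i\le K}N(\Delta^*,T). \tag{9}$$

*Proof.* See Appendix D. □

A total budget of $A$ flips is a special case. The term $\tau_d$ depends on neither $T$ nor $A$. Absorbing it, as [1] does, gives the rate $\mathcal O(K^2\ln T+A\sqrt{\ln T})$ of [1, Thm. IV.3].

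Inequality (9) is the explicit bound of that theorem with two corrections.

First, the sum in [1] omits the pairs that contain arm 1, although their duels incur regret.

Second, the threshold $N_{\max}$ of [1] is obtained by solving [1, (23)], which is our defining inequality for $N$. For $A>0$ and $T\ge2$, its solution is
$$N(\Delta,T)=\Bigg[\frac{2\sqrt\alpha\,A/K^2}{\sqrt{1+2A\Delta/(K^2\sqrt{\ln T})}-1}\Bigg]^2 .$$
Formula [1, (7)] has $\sqrt{\alpha\ln T}$ in place of $\sqrt{\ln T}$, so it equals $N(\Delta/\sqrt\alpha,T)$. Our proofs do not use the closed form.

## V. The Printed Constants

### A. A Counterexample

The uncorrected explicit inequality is false. Take $K=2$, $p_{12}=1$, $\alpha=\frac9{16}$, $\delta_1=\frac12$, $A=\lfloor e^{64}/4\rfloor$ and $T=4A$. Then $\tau_d<e^{51}<T/200$. Let the attacker flip the first $A$ duels between the two arms, so that $w_{21}=\min\{n_{12},A\}$.

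By (R2), playing $(1,1)$ in round $t$ requires $u_{21}\le\frac12$, and hence $t>n_{12}\ge2(A+b_t)$. This forces $t>\tau_d$, so $b_t\ge A$ and $t>4A$. Thus $R(T)\ge T$ on every run. The printed bound has an empty sum and equals $2\tau_d<T/100$.

Adding the printed threshold for the omitted pair, whose duels cost one each, does not repair the bound. That threshold is $x=N(\frac23,T)$. It satisfies $x\le18\sqrt x+27T/32$, so $x<0.9T$.

### B. Large Horizons

For $K\ge3$, the printed inequality does hold eventually. To see this, we combine Lemma III.1 with the strong law of large numbers, in the spirit of [10], [11]. No concentration inequality is needed.

**Proposition V.1.** *Fix $\alpha>0$ and $A\ge0$. If the feedback favors $\star$ with gap $\Delta$, then almost surely*
$$\limsup_{T\to\infty}\frac{R_\star(T)}{\ln T}\le\frac{\alpha(K-1)^2}{\Delta^2}.$$

*Proof.* See Appendix E. □

By (4), the printed bound is at least $4\alpha^2(K-1)(K-2)\ln T/(\Delta^*)^2$. For $K\ge3$ and $\alpha>\frac12$, we have $K-1<4\alpha(K-2)$. Proposition V.1 therefore gives a strictly smaller leading constant.

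## VI. Conclusion

The attack on RUCB and the robustness of AA-RUCB have a common cause. Once one arm's indices exceed $1/2$ by a margin, the learner either plays that arm against itself or plays a pair that has rarely met. One lower-tail estimate supplies the margin in both settings. Counting all pairs then bounds the regret, and counting the pairs that contain the target bounds the cost.

## Appendix

### A. Proof of Lemma III.1

Consider a $\gamma$-good round $t\le T$ in which $(c,d)\ne(\star,\star)$ is played. For each $i\neq\star$ we have $u_{\star i}>\frac12$, by (3) if $u_{i\star}\ge\frac12$ and by (2) otherwise. So $\star$ is a candidate, and by (R1) so is $c$. Thus $u_{cd}\ge\frac12$, while (R2) gives $u_{dc}\ge u_{cc}=\frac12$.

One of these two inequalities holds with margin $\gamma$:

- If $c\ne\star$, then $u_{c\star}\ge\frac12$, so (R2) and (3) give $u_{dc}\ge u_{\star c}\ge\frac12+\gamma$.
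- If $c=\star$, then $d\ne\star$ and $u_{d\star}\ge\frac12$, so (3) gives $u_{cd}\ge\frac12+\gamma$.

Therefore
$$u_{cd}+u_{dc}\ge1+\gamma. \tag{10}$$
It follows that $c\ne d$ and, by (2) and $t\le T$, that $n_{cd}\le N(\gamma,T)$.

Each duel raises $n_{cd}$ by one. Hence each pair of distinct arms is played at most $N(\gamma,T)+1$ times in rounds $\tau<t\le T$. The $K-1$ pairs containing $\star$ add one to both $M_\star$ and $R_\star$ per duel. The other $\binom{K-1}2$ pairs add two to $R_\star$, and $(K-1)+2\binom{K-1}2=(K-1)^2$. The rounds $t\le\tau$ add at most $\tau$ to $M_\star$ and $2\tau$ to $R_\star$. □

### B. Proof of Lemma III.2

Hoeffding's inequality [12] states that a sum $S$ of $n$ independent Bernoulli($p$) variables satisfies $\Pr(S/n\le p-z)\le e^{-2nz^2}$ for $z\ge0$.

If a round $t>\tau$ is not $\gamma$-good, then $u_{\star i}<\frac12+\gamma\le1$ for some $i\ne\star$. In particular, $n=n_{\star i}\ge1$. Since $b_t\ge A$ and $t\ge\max\{n,\tau\}$, (1) and (5) give
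$$\frac{S_i(n)}n<\Big(\frac12+\Delta\Big)-(\Delta-\gamma)-\sqrt{\frac{\alpha\ln\max\{n,\tau\}}n}.$$
For fixed $i$ and $n$, this event does not involve $t$. By Hoeffding's inequality and $(x+y)^2\ge x^2+y^2$ for $x,y\ge0$, its probability is at most $e^{-2n(\Delta-\gamma)^2}\max\{n,\tau\}^{-2\alpha}$. Summing over $i$ and $n$ gives (6). □

### C. Proof of Theorem III.3

The feedback favors $k$ with gap $\tilde\Delta$, because (5) holds with $A=0$ when $S_i$ counts reported wins. Take $\gamma=\tilde\Delta/2$ and $\tau=2(K-1)/(\delta_1\tilde\Delta^2)$. Since $2\alpha\ge1$, the bound (6) is at most
$$\frac{K-1}\tau\sum_{n\ge1}e^{-n\tilde\Delta^2/2}<\frac{2(K-1)}{\tau\tilde\Delta^2}=\delta_1 .$$
By (4), $N(\gamma,T)=16\alpha\ln T/\tilde\Delta^2$. So, with probability greater than $1-\delta_1$, Lemma III.1 gives $R_k(T)\le(K-1)^2m(T)$ and $M_k(T)\le(K-1)m(T)$ for all $T$. Flips occur only when $k$ meets another arm, so $L_{\rm attack}\le M_k$.

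For (7), let $F$ count the flips among the first $J=\lfloor(K-1)m(T)\rfloor$ such duels. Given the past, each is flipped with probability at most $q$. Hence
$$\mathbb E\,e^F\le(1+(e-1)q)^J\le e^{2qJ}.$$
By Markov's inequality, $F\le2qJ+\ln(1/\delta_2)$ with probability at least $1-\delta_2$. On the preceding event $M_k(T)\le J$, so $L_{\rm attack}(T)\le F$. □

### D. Proof of Theorem IV.1

The feedback favors arm 1 with gap $\Delta^*$, because (5) holds when $S_i$ counts true wins. Take $\gamma=\Delta^*$ and $\tau=\tau_d$. Since $\tau\ge e^{K^4/\alpha^2}$, we have $b_\tau\ge A$. The bound (6) is at most
$$(K-1)\int_0^\infty\max\{x,\tau\}^{-2\alpha}\,dx=\frac{2\alpha(K-1)}{2\alpha-1}\,\tau^{1-2\alpha}\le\delta_1 .$$
Lemma III.1 and (4) now give (8).

If $T\le\tau_d$, then (9) follows from $R(T)\le2T$. Otherwise $T\ge2$ and $\alpha\sqrt{\ln T}\ge K^2$, so $N=N(\Delta^*,T)\ge16\alpha\ln T\ge K-1$. Then $(K-1)^2(N+1)\le K(K-1)N$, and (8) implies (9). □

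### E. Proof of Proposition V.1

Fix $0<\gamma<2\Delta$. By the strong law, almost surely there is an $n_0\ge1$ such that $(S_i(n)-A)/n\ge(1+\gamma)/2$ for all $i\neq\star$ and $n\ge n_0$. Let $t>e^{4n_0/\alpha}$ and $i\ne\star$.

- If $n_{\star i}<n_0$, then $u_{\star i}\ge2$.
- If $n_{\star i}\ge n_0$, then $u_{\star i}-u_{i\star}=2w_{\star i}/n_{\star i}-1\ge\gamma$.

In both cases (3) holds. Lemma III.1 is deterministic, so it applies with the random time $\tau=e^{4n_0/\alpha}$. By (4) and $b_T=o(\ln T)$,
$$\limsup_{T\to\infty}\frac{R_\star(T)}{\ln T}\le\frac{4\alpha(K-1)^2}{\gamma^2}.$$
Let $\gamma$ increase to $2\Delta$ along a sequence. □
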